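# Locality of Matching Pursuit Shrinkage with Atoms of Bounded Support: The Critical Dimension Is Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether Matching Pursuit (MP) shrinkage is local, as wavelet shrinkage is. The atoms have supports of bounded size in a $d$-dimensional grid and are otherwise arbitrary: no incoherence or frame bound is assumed. We consider a thresholding function with threshold $\tau$, a finite energy signal of amplitude at most $S\tau$, and a noise whose correlations with the atoms are at most $\tau/3$. For $d\le3$, we prove that the error and the coefficients at each point are bounded in terms of the nearby energy of the signal, weighted exponentially over a range that depends neither on the dictionary nor on the size of the signal. This range is $O(S\log S)$ for $d=1$, $O(S^2\log^2S)$ for $d=2$ and $\exp(O(S^2))$ for $d=3$. The first two orders are optimal up to the logarithms, and $\exp(cS^{2/3})$ is necessary for $d=3$. For $d\ge4$ and $S\ge800$, no such range exists. The same critical dimension holds for Basis Pursuit Denoising, for which our upper and lower bounds match.**

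***Index Terms*—Dictionary, Matching Pursuit, shrinkage, locality, Basis Pursuit Denoising.**

## I. INTRODUCTION

Sparse representations of signals and images are commonly computed in dictionaries made of small filters placed at every position. Matching Pursuit (MP) [1] builds such a representation one atom at a time. In an orthonormal wavelet basis, wavelet shrinkage [2] does so directly. Zeng and Malgouyres [3] combined the two methods by applying a shrinkage function to each coefficient selected by MP. They proved that the resulting algorithm converges, and they bounded the $l^1$ norm and the sparsity of its output independently of the dictionary.

A main virtue of wavelet shrinkage is locality: the error at a point is controlled by the signal near that point. The bounds of [3] do not give this property. They involve the total energy of the datum, which grows with the size of the image, and they do not prevent this energy from being gathered into one distant artifact. In the detection experiment of [3], however, the false alarms stay along the structures of the image. Is there a guarantee of this kind that is also independent of the dictionary?

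The results we know do not answer this question. For arbitrary dictionaries, the theory of MP concerns the global norm of the residue [4], [5]. Finer statements require small coherence [6], [7]. The closest work is that of Papyan, Sulam and Elad [8]. For convolutional dictionaries, they obtain guarantees for Orthogonal MP and Basis Pursuit that do not deteriorate with the signal size, provided that the local sparsity is small compared with the inverse of the coherence. For linear problems, decay estimates such as [9] depend on a condition number. These hypotheses exclude natural examples. Neighboring translates of a filter are often highly correlated, and the letter filters of [3] have zero mean, so their translates have no lower frame bound.

We assume only that the atoms have supports of bounded size. The answer then depends on the dimension $d$ of the grid. Let $u$ be the clean signal, with amplitude at most $S$ times the threshold $\tau$, and suppose that the correlations of the noise with the atoms are at most $\tau/3$. We look for a *range* $\rho$, independent of the dictionary and of the size of $u$, such that the output $\hat u$ satisfies
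$$|\hat u(x)-u(x)|^2\le 8\sum_y e^{-|x-y|/\rho}|u(y)|^2\qquad\text{for all }x.\tag{1}$$
Table I summarizes the results.

| $d$ | MP shrinkage, upper bound | Basis Pursuit Denoising, upper bound | Worst case lower bound, for both |
|---|---|---|---|
| 1 | $CS\log S$ | $CS$ | $cS$ |
| 2 | $CS^2\log^2S$ | $CS^2$ | $cS^2$ |
| 3 | $\exp(CS^2)$ | $\exp(CS^{2/3})$ | $c\exp(cS^{2/3})$ |
| $\ge4$ | none | none | $+\infty$ |

TABLE I. The range $\rho$ in (1). Upper bounds hold for $S\ge2$ and lower bounds for $S\ge800$.

Thus MP shrinkage is local for signals, images and volumes, and in the worst case it is not local in higher dimension. Both ingredients of the algorithm matter. The worst case range tends to infinity as the threshold tends to zero. Without the greedy choice of the atoms, locality fails for $d=3$ and the range is at least exponential in $S$ for $d=2$.

The proof measures the energy with a weight built from the trajectory of the algorithm itself. It draws on Agmon's exponential weights [10], Jones' use of an iteration with small correlation [11], and the chaining argument of Rademacher and Menshov [12]. Our counterexamples use dyadic networks familiar from branched transport [13], [14].

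The paper is organized as follows. Section II recalls the algorithms and Section III introduces local dictionaries. Section IV establishes weighted energy estimates. The main theorem is proved in Section V and its consequences are drawn in Section VI. Section VII treats Basis Pursuit Denoising, and Section VIII contains the lower bounds.

## II. PREPARATION

Let $\mathcal H$ be a real Hilbert space and $\mathcal D=(\psi_i)_{i\in I}$ a family of unit vectors, called atoms. We write $\|f\|_{\mathcal D}=\sup_i|\langle f,\psi_i\rangle|$. The datum is
$$v=u+b,$$
where $u\in\mathcal H$ is the clean signal and $b\in\mathcal H$ is the noise.

### A. MP shrinkage

A *thresholding function with threshold* $\tau>0$ is a nondecreasing map $\theta:\mathbb R\to\mathbb R$ such that $|\theta(t)|\le|t|$ for all $t$, and $\theta(t)=0$ for $|t|<\tau$. We call the threshold *exact* if moreover $\theta(t)\ne0$ for $|t|>\tau$. The soft, hard, firm and garrote functions are examples.

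Fix $\alpha\in(0,1]$ and set $R^0v=v$. At iteration $n$, the algorithm chooses $\gamma_n\in I$ such that
$$M_n=\langle R^nv,\psi_{\gamma_n}\rangle\quad\text{satisfies}\quad|M_n|\ge\alpha\|R^nv\|_{\mathcal D},\tag{2}$$
and it sets
$$s_n=\theta(M_n),\qquad R^{n+1}v=R^nv-s_n\psi_{\gamma_n}.\tag{3}$$
The current result and its error are
$$u_n=\sum_{k<n}s_k\psi_{\gamma_k},\qquad e_n=u-u_n=R^nv-b.$$

We use two facts from [3]. The sequence $u_n$ converges in $\mathcal H$ to a limit $\hat u$. If the threshold is exact, then
$$\|v-\hat u\|_{\mathcal D}\le\tau/\alpha.\tag{4}$$

Iterations with $s_n=0$ change nothing, so we delete them and renumber the others, which may be finite in number. Every remaining iteration satisfies
$$|M_n|\ge\tau,\qquad |s_n|\le|M_n|,\qquad s_nM_n>0.\tag{5}$$

### B. Basis Pursuit Denoising

Basis Pursuit Denoising [15] returns $\hat u=\sum_i\lambda_i\psi_i$, where $\lambda\in l^1(I)$ minimizes
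$$\frac12\Big\|v-\sum_i\lambda_i\psi_i\Big\|^2+\tau\sum_i|\lambda_i|.\tag{6}$$
A minimizer exists, for instance, when $I$ is finite. Every minimizer satisfies
$$\|v-\hat u\|_{\mathcal D}\le\tau,\qquad\lambda_i\langle v-\hat u,\psi_i\rangle=\tau|\lambda_i|\quad\text{for all }i.\tag{7}$$

### C. Why dimension three

The following heuristic is not used in the proofs. Take $\tau=1$. A step of size $|s|$ dissipates an energy of order at least $|s|$. Where the residue has amplitude $a$, the same step can displace an energy of order $a|s|$ by one pixel. Energy can therefore travel a distance $\ell$ only through places where the amplitude reaches order $\ell$.

We shall see that, under the greedy rule, each point of the route must be paid for separately, up to logarithms. A route of length $\ell$ then costs $\ell\cdot\ell^2$, while a cube of side $\ell$ supplies the energy $S^2\ell^d$. The two exponents coincide when $d=3$.

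## III. LOCAL DICTIONARIES

### A. Definitions

From now on, $\mathcal H=l^2(\mathbb Z^d;F)$, where $F$ is any real Hilbert space. We write $|f(x)|$ for the norm in $F$, and $\|f\|_\infty=\sup_x|f(x)|$. For $x\in\mathbb Z^d$ we put $|x|=\max_k|x_k|$. Two points are *neighbors* if $|x-y|=1$. A path is a sequence of successive neighbors.

*Definition 1:* The dictionary is **local** if the support of every atom has diameter at most $1$.

Such a support has at most $2^d$ points. Our hypothesis on the datum is
$$\|u\|_\infty\le S\tau,\qquad S\ge2,\qquad\|b\|_{\mathcal D}\le\tau/3.\tag{8}$$
One may always take $b=0$ and $u=v$. For a white Gaussian noise of standard deviation $\sigma$ on a finite image and a finite dictionary, the last condition fails with probability at most $2(\#I)\exp(-\tau^2/(18\sigma^2))$.

The letters $c,C$ denote positive constants depending only on $d$ and $\alpha$. We fix
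$$\varepsilon=2^{-d/2}/24.$$

*Definition 2:* Let $a:\mathbb Z^d\to[1,+\infty)$ be bounded. A weight $w:\mathbb Z^d\to(0,1]$ is **adapted** to $a$ if, for all neighbors $x,y$,
$$|\log w(x)-\log w(y)|\le\frac{\varepsilon}{\min(a(x),a(y))}.$$

For such a weight, we write $\langle f,g\rangle_w=\sum_xw(x)\langle f(x),g(x)\rangle_F$, with norm $\|\cdot\|_w$. For each atom, we choose a point $z_i$ of its support at which $a$ is largest, and we put $w_i=w(z_i)$. Then
$$|\log w(y)-\log w_i|\le\varepsilon/a(y)\le\varepsilon\qquad\text{for }y\in\operatorname{supp}\psi_i.\tag{9}$$

### B. Examples

1) Consider any dictionary of discrete images whose atoms each fit in a cube of $p^d$ pixels. Finite images are extended by zero. Grouping the pixels into blocks of side $p$ gives a local dictionary with $F=\mathbb R^{p^d}$. Distances are then counted in blocks, and $\|u\|_\infty$ is the largest Euclidean norm of a block. This covers the translates of the DCT, wavelet and letter filters of [3].

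2) Any dictionary of $L^2(\mathbb R^d)$ whose atoms are supported in translates of the unit cube is local, with $F=L^2([0,1)^d)$. It may contain continuous translations, all modulations and arbitrarily fine scales.

## IV. WEIGHTED ENERGY OF THE MP SHRINKAGE

*Lemma 1:* Let $\mathcal D$ be local and $w$ be adapted to $a$. If $f\in\mathcal H$ satisfies $|f(x)|\le\tau a(x)$ for all $x$, then
$$\big|\langle f,\psi_i\rangle_w-w_i\langle f,\psi_i\rangle\big|\le\frac{\tau w_i}{12}\qquad\text{for all }i\in I.$$

*Proof:* By (9), $|w(y)-w_i|\le2\varepsilon w_i/a(y)$ on the support of $\psi_i$. The left side is therefore at most $2\varepsilon\tau w_i\sum_y|\psi_i(y)|$. By the Cauchy–Schwarz inequality, $\sum_y|\psi_i(y)|\le2^{d/2}$. ∎

In the rest of this section, $\mathcal D$ is local, $\|b\|_{\mathcal D}\le\tau/3$, and we consider the first $N$ iterations. We assume that $w$ is adapted to $a$ and that
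$$e^*(x):=\max_{0\le n\le N}|e_n(x)|\le\tau a(x)\qquad\text{for all }x.\tag{10}$$
We write $E_n=\|e_n\|_w^2$, so that $E_0=\|u\|_w^2$.

*Proposition 1:* For $n<N$ and $i\in I$,
$$E_n-E_{n+1}\ge\tfrac16\,w_{\gamma_n}|s_nM_n|,\tag{11}$$
$$|\langle e_n,\psi_i\rangle_w|\le\tfrac{3}{2\alpha}\,w_i|M_n|.\tag{12}$$
Moreover, for $0\le m\le n\le N$,
$$\|e_m-e_n\|_w^2\le\tfrac{38}{\alpha}(E_m-E_n).\tag{13}$$

*Proof:* By (5) and the bound on the noise,
$$s_n\langle e_n+e_{n+1},\psi_{\gamma_n}\rangle=s_n\big(2M_n-s_n-2\langle b,\psi_{\gamma_n}\rangle\big)\ge\tfrac13|s_nM_n|.$$
We have $E_n-E_{n+1}=s_n\langle e_n+e_{n+1},\psi_{\gamma_n}\rangle_w$. Applying Lemma 1 to $e_n$ and to $e_{n+1}$ gives
$$E_n-E_{n+1}\ge w_{\gamma_n}\big(\tfrac13|s_nM_n|-\tfrac16\tau|s_n|\big),$$
and (11) follows from $\tau\le|M_n|$.

By (2), $\|e_n\|_{\mathcal D}\le|M_n|/\alpha+\tau/3$. Together with Lemma 1 and $\tau\le|M_n|$, this gives (12).

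For (13), let $m<n$ and choose $j\in\{m,\dots,n-1\}$ minimizing $|M_j|$. Using (12) at iteration $j$ and then (11), we get
$$|\langle e_j,e_m-e_j\rangle_w|\le\frac3{2\alpha}\sum_{k=m}^{j-1}w_{\gamma_k}|s_k||M_j|\le\frac9\alpha(E_m-E_j).$$
In the same way, $|\langle e_j,e_n-e_j\rangle_w|\le\frac9\alpha(E_j-E_n)$. For $l\in\{m,n\}$ we deduce
$$\|e_l-e_j\|_w^2=E_l-E_j-2\langle e_j,e_l-e_j\rangle_w\le\frac{19}\alpha|E_l-E_j|.$$
We conclude with $\|e_m-e_n\|_w^2\le2\|e_m-e_j\|_w^2+2\|e_n-e_j\|_w^2$. ∎

Inequality (13) says that the error cannot move without losing energy. It lets us control $e^*$, although different points reach their maxima at different iterations.

*Proposition 2:* For every integer $J\ge0$, there is a function $g\ge0$ such that
$$\sum_xw(x)g(x)^2\le\frac{38}\alpha(J+1)^2E_0$$
and, for all $x$,
$$e^*(x)\le|u(x)|+g(x)+\frac{7E_0}{2^J\tau\,w(x)}.\tag{14}$$

*Proof:* If $E_0=0$, then (11) forces $N=0$ and we take $g=0$. Otherwise, for $t\in[0,1]$, let $\nu(t)$ be the least $n\le N$ such that $E_0-E_n\ge tE_0$, or $N$ if there is none. The function $\nu$ is nondecreasing and $\nu(0)=0$. Define $g_j\ge0$ and $g$ by
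$$g_j(x)^2=\sum_{k=0}^{2^j-1}\big|e_{\nu((k+1)2^{-j})}(x)-e_{\nu(k2^{-j})}(x)\big|^2,\qquad g=\sum_{j=0}^Jg_j.$$
By (13) and telescoping, $\sum_xw(x)g_j(x)^2\le38E_0/\alpha$. The triangle inequality gives the bound on $g$.

An interval $[0,k2^{-J})$ with $0\le k\le2^J$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-j}$, $0\le j\le J$. Hence
$$|e_{\nu(k2^{-J})}(x)|\le|u(x)|+g(x).$$

Given $n\le N$, put $k=\lfloor2^J(E_0-E_n)/E_0\rfloor$ and $p=\nu(k2^{-J})$. Then $p\le n$ and $E_p-E_n\le2^{-J}E_0$. By (5), (9) and (11),
$$|e_n(x)-e_p(x)|\le\sum_{\substack{p\le l<n\\x\in\operatorname{supp}\psi_{\gamma_l}}}|s_l|\le\frac{6e^\varepsilon(E_p-E_n)}{\tau w(x)}.$$
Since $6e^\varepsilon\le7$, this proves (14). ∎

## V. BOUND ON THE RANGE, FOR A THRESHOLDING FUNCTION

Let $a:\mathbb Z^d\to[1,+\infty)$ be bounded. Give the edge between two neighbors $x,y$ the length $1/\min(a(x),a(y))$, and let $\Delta$ be the shortest path distance. Edge lengths lie in $[1/\sup a,\,1]$, so shortest paths exist. For $o\in\mathbb Z^d$, put
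$$w_o(x)=e^{-\varepsilon\Delta(o,x)},\qquad Z=\sup_o\sum_xw_o(x).\tag{15}$$
Each $w_o$ is adapted to $a$. Since $\Delta(x,y)\ge|x-y|/\sup a$, we have $1\le Z<+\infty$.

The critical dimension comes from the following geometric lemma.

*Lemma 2:* Assume that $\sum_xw_o(x)a(x)^2\le P$ for every $o$. Then
$$w_o(x)\le e^\varepsilon\exp\Big(-\frac{\varepsilon|x-o|}{2P^{1/3}}\Big)\qquad\text{and}\qquad Z\le CP^{d/3}.\tag{16}$$
If $d=3$, we have the stronger bound
$$Z\log^3Z\le CP.\tag{17}$$

*Proof:* See the Appendix. ∎

***Theorem 1:*** Let $d\le3$, let $\mathcal D$ be a local dictionary, let $\theta$ be a thresholding function with threshold $\tau$, and assume (8). Put
$$\rho=\begin{cases}CS\log S,&d=1,\\ CS^2\log^2S,&d=2,\\ \exp(CS^2),&d=3,\end{cases}\tag{18}$$
where $C$ is a sufficiently large constant depending only on $d$ and $\alpha$. Then every run of the MP shrinkage satisfies, for all $x\in\mathbb Z^d$,
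$$\sup_n|u_n(x)-u(x)|^2+\sum_{n:\,x\in\operatorname{supp}\psi_{\gamma_n}}|s_nM_n|\;\le\;8\sum_ye^{-|x-y|/\rho}|u(y)|^2.\tag{19}$$
In particular, (1) holds.

*Proof:* It suffices to prove (19) for the first $N$ iterations, with $\rho$ independent of $N$. We choose
$$a(x)=\max\big(1,e^*(x)/\tau\big).$$
This function is bounded and satisfies (10). Hence Section IV applies to every weight $w_o$ of (15). Put $T=S\sqrt Z\ge2$.

*Step 1: a bound on $a$.* For the weight $w_o$, (8) gives $E_0\le\tau^2T^2$. Since $w_o(o)=1$, (11) gives $|e_n(o)|^2\le E_n\le\tau^2T^2$. As $o$ is arbitrary,
$$a\le T,\qquad\Delta(x,y)\ge|x-y|/T.\tag{20}$$

*Step 2: a bound on the weighted energy of $a$.* Fix $o$ and let $\Omega=\{x:w_o(x)\ge T^{-2d}\}$. Apply Proposition 2 with the least $J$ such that $2^J\ge T^{2d+2}$. Then $J+1\le C\log T$. On $\Omega$, the last term of (14) is at most $7\tau$, so $a\le S+7+g/\tau$. Therefore
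$$\sum_{x\in\Omega}w_o(x)a(x)^2\le2(S+7)^2Z+\frac{76}\alpha(J+1)^2T^2\le CT^2\log^2T.$$
Outside $\Omega$ we have $w_o\le T^{-d}\sqrt{w_o}$, and (20) gives
$$\sum_{x\notin\Omega}w_o(x)a(x)^2\le T^{2-d}\sum_xe^{-\varepsilon|x-o|/(2T)}\le CT^2.$$
Thus Lemma 2 applies with
$$P=CT^2\log^2T.$$

*Step 3: a bound on $P$.* Suppose first that $d\le2$. By (16),
$$T^2=S^2Z\le CS^2(T\log T)^{2d/3},$$
which we rewrite as
$$(T\log T)^{1-d/3}\le CS\log T.$$
Since $1-d/3>0$, this first implies $\log T\le C\log S$. Substituting in the right side, we obtain
$$P^{1/3}\le C(S\log S)^{2/(3-d)}.$$

Suppose now that $d=3$. By (17),
$$Z\log^3Z\le CS^2Z\log^2(S\sqrt Z).$$
If $Z\ge S^2$, then $\log(S\sqrt Z)\le\log Z$, and so $\log Z\le CS^2$. The same bound is trivial if $Z<S^2$. Hence $P\le\exp(CS^2)$.

In all cases $2P^{1/3}/\varepsilon\le\rho$, with $\rho$ as in (18).

*Step 4: conclusion.* Use the weight $w_x$ centered at $x$. By (16),
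$$E_0\le e^\varepsilon\sum_ye^{-|x-y|/\rho}|u(y)|^2.$$
By (11), $|e_n(x)|^2\le E_0$ for all $n\le N$. By (9) and (11), the sum of $|s_nM_n|$ over the iterations whose atom contains $x$ in its support is at most $6e^\varepsilon E_0$. Finally, $(1+6e^\varepsilon)e^\varepsilon\le8$. ∎

*Remark 1:* The range does not depend on $\|u\|$, on $F$, on the number of atoms or their correlations, or on the shape of $\theta$ above the threshold.

*Remark 2:* The theorem bounds the size of the error and of the coefficients. It does not say that the output at $x$ is a function of the nearby data only.

## VI. LOCAL BOUNDS ON $l^1$ REGULARITY, SPARSITY AND ERROR

It is shown in [3] that $\sum_n|s_n|\le\|v\|^2/\tau$. It is also shown there that at most $\|v\|^2/\operatorname{gap}(\theta)^2$ coefficients are nonzero, where
$$\operatorname{gap}(\theta)^2=\inf_{t:\,\theta(t)\ne0}\theta(t)(2t-\theta(t)).$$
Theorem 1 gives versions of both bounds at every point. We may and do assume $\rho\ge S$.

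*Corollary 1:* Under the hypotheses of Theorem 1, the following hold.

1) For all $n$, $\|u_n-u\|_\infty\le C\tau S\rho^{d/2}$.

2) For all $x$, $\sum_{n:\,x\in\operatorname{supp}\psi_{\gamma_n}}|s_n|\le C\tau S^2\rho^d$.

3) If $\operatorname{gap}(\theta)>0$, each point is modified at most $C\tau^2S^2\rho^d/\operatorname{gap}(\theta)^2$ times.

4) Every atom that receives a nonzero coefficient lies within distance $C\rho\log\rho$ of the support of $u$.

*Proof:* The right side of (19) is at most $C\tau^2S^2\rho^d$. This gives 1). It gives 2) because $|M_n|\ge\tau$, and 3) because $\operatorname{gap}(\theta)^2\le2|s_nM_n|$.

For 4), we have $|\langle e_n,\psi_{\gamma_n}\rangle|\ge2\tau/3$. Hence $|e_n(x)|\ge c\tau$ at some point $x$ of the support of $\psi_{\gamma_n}$. If $x$ is at distance $t$ from the support of $u$, then (19) gives $c\le S^2\rho^de^{-t/(2\rho)}$. So $t\le C\rho\log\rho$. ∎

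Statement 4) confines the false alarms to a neighborhood of the objects, however large or numerous these objects are.

We next consider signals with bounded local $l^1$ regularity. For them, the mean square error is small compared with $(S\tau)^2$ on *every* large enough window, when $S$ is large.

*Corollary 2:* In addition to the hypotheses of Theorem 1, assume that the threshold is exact and that $u=\sum_ic_i\psi_i$, with $(c_i)\in l^1(I)$ and
$$\sum_{i:\,x\in\operatorname{supp}\psi_i}|c_i|\le S\tau\qquad\text{for all }x.$$
Then every cube $Q$ of side at least $CS\rho^{d/2}$ satisfies
$$\frac1{\#Q}\sum_{x\in Q}|\hat u(x)-u(x)|^2\le C(S\tau)^2S^{-\alpha/(9+\alpha)}.$$

*Proof:* We run the argument of [4] in a weighted norm. We may assume $u\ne0$. By Corollary 1, (10) holds for all $N$ with a constant function $a=CS\rho^{d/2}$. The weight $w(x)=\exp(-\varepsilon\operatorname{dist}(x,Q)/a)$ is adapted to it. If the side of $Q$ is at least $a$, then $\sum_xw(x)\le C\,\#Q$. Put
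$$B_n=\sum_iw_i|c_i|+\sum_{k<n}w_{\gamma_k}|s_k|.$$
Then $E_0\le C(S\tau)^2\#Q$ and $B_0\le CS\tau\,\#Q$. By (11), $B_n$ has a finite limit $B_\infty$.

Expanding one factor of $E_n=\langle e_n,e_n\rangle_w$ in atoms and using (12), we get $E_n\le\frac3{2\alpha}|M_n|B_n$. Let $\beta=\alpha/9$ and $t=(B_{n+1}-B_n)/B_n$. Then (11) gives $E_{n+1}\le(1-\beta t)E_n$. Since $(1-\beta t)(1+t)^\beta\le1$, the sequence $E_nB_n^\beta$ is nonincreasing.

Let $E_\infty=\|u-\hat u\|_w^2$. The same expansion, with (4) and Lemma 1, gives $E_\infty\le\frac{3\tau}{2\alpha}B_\infty$. Therefore
$$E_\infty^{1+\beta}\le C\tau^\beta E_0B_0^\beta\le C\big((S\tau)^2\#Q\big)^{1+\beta}S^{-\beta}.$$
The result follows because $w=1$ on $Q$. ∎

## VII. BOUND ON THE RANGE, FOR BASIS PURSUIT DENOISING

For Basis Pursuit Denoising there is no maximum over the iterations to control, and the logarithms disappear.

***Theorem 2:*** Let $d\le3$, let $\mathcal D$ be a local dictionary, and assume (8). Every minimizer $\lambda$ of (6) satisfies, for all $x$,
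$$|\hat u(x)-u(x)|^2+\tau\sum_{i:\,x\in\operatorname{supp}\psi_i}|\lambda_i|\le2\sum_ye^{-|x-y|/\rho}|u(y)|^2,$$
with $\rho=CS^{2/(3-d)}$ for $d\le2$, and $\rho=\exp(CS^{2/3})$ for $d=3$.

*Proof:* Let $e=u-\hat u$ and $a=\max(1,|e|/\tau)$. Let $w=w_o$ be given by (15). By (7), (8) and Lemma 1,
$$\lambda_i\langle e,\psi_i\rangle_w\ge\big(1-\tfrac13-\tfrac1{12}\big)\tau w_i|\lambda_i|\ge\tfrac12\tau w_i|\lambda_i|.$$
We insert this in $\|e\|_w^2=\langle e,u\rangle_w-\sum_i\lambda_i\langle e,\psi_i\rangle_w$ and use $2\langle e,u\rangle_w\le\|e\|_w^2+\|u\|_w^2$. This gives
$$\|e\|_w^2+\tau\sum_iw_i|\lambda_i|\le\|u\|_w^2.\tag{21}$$
Hence $\sum_xw_o(x)a(x)^2\le Z+S^2Z$, and Lemma 2 applies with $P=2S^2Z$.

For $d\le2$, (16) gives $P^{1-d/3}\le CS^2$. For $d=3$, (17) gives $\log^3Z\le CS^2$. In both cases $2P^{1/3}/\varepsilon\le\rho$. We conclude from (21) with $o=x$, using (9), (16) and $e^{2\varepsilon}\le2$. ∎

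## VIII. LOWER BOUNDS ON THE RANGE

In this section $F=\mathbb R$, $J\ge1$ is an integer, $L=2^J$ and $Q=\{0,\dots,L-1\}^d$. We write $\delta_x$ for the unit impulse at $x$. For $0\le j<J$, a *segment of level $j$* is a set
$$\{z+t\eta:\ t=1,\dots,2^j\},\qquad z\in2^{j+1}\mathbb Z^d\cap Q,\quad\eta\in\{0,1\}^d\setminus\{0\}.$$
It leads from $z+2^j\eta$ to a neighbor of $z$. The union $\Gamma_j\subset Q$ of these segments has at most $L^d2^{j(1-d)}$ points.

### A. An obstruction for every method with small residual correlations

***Theorem 3:*** Let $d\ge1$ and assume that
$$G:=\sum_{j=0}^{J-1}2^{j(1-d/3)}\le(S/72)^{2/3}.\tag{22}$$
Let $u$ equal $S\tau$ on $\{y\in Q:y_1\ge L/2\}$ and vanish elsewhere. There is a finite local dictionary, whose atoms have two nonzero entries, such that every $\hat u\in\operatorname{Span}\mathcal D$ with $\|u-\hat u\|_{\mathcal D}\le\tau$ satisfies
$$|\hat u(0)|\ge S\tau L^{d/2}/72.$$

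*Proof:* Put $\mu=S/72$, so that $\mu^2\ge G^3\ge1$. Let $g(x)$ be the largest of the numbers $G2^{jd/3}$ for which $x\in\Gamma_j$, and let $g(x)=0$ if there is none. Then
$$\|g\|^2\le\sum_{j<J}L^d2^{j(1-d)}G^22^{2jd/3}=G^3L^d\le\mu^2L^d.$$
Define
$$h=\mu\mathbf 1_Q+g+\mu L^{d/2}\delta_0,$$
so that $\|h\|^2\le9\mu^2L^d$.

Any $y\in Q\setminus\{0\}$ is joined to $0$ by the path that passes through the points $2^j\lfloor y/2^j\rfloor$, $j=0,\dots,J$, where the integer part is taken coordinatewise. Apart from its endpoint $0$, this path consists of at most one segment of each level. The sum of $1/h$ over these segments is at most
$$\sum_{j<J}\frac{2^j}{G2^{jd/3}}=1.\tag{23}$$

For each pair of neighbors $x,y\in Q$, take as an atom the normalization of
$$\frac{\delta_x}{h(x)}-\frac{\delta_y}{h(y)}.$$
Let $\hat u$ be as in the statement, and put $f=(u-\hat u)/h$ on $Q$. The bound $\|u-\hat u\|_{\mathcal D}\le\tau$ gives, for neighbors in $Q$,
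$$|f(x)-f(y)|\le\tau\Big(\frac1{h(x)}+\frac1{h(y)}\Big).$$
By (23) and $h(0)\ge1$, it follows that $|f(y)-f(0)|\le3\tau$ for all $y\in Q$.

All the atoms are orthogonal to $h$, and so is $\hat u$. Therefore
$$\sum_{x\in Q}h(x)^2f(x)=\langle u,h\rangle\ge\tfrac12S\tau\mu L^d=36\tau\mu^2L^d\ge4\tau\|h\|^2.$$
So $f(y)\ge4\tau$ for some $y$, and hence $f(0)\ge\tau$. Since $u(0)=0$, we obtain $|\hat u(0)|\ge\tau h(0)\ge\tau\mu L^{d/2}$. ∎

Take $b=0$. By (4) and (7), the theorem applies to the MP shrinkage with $\alpha=1$ and any exact threshold, and to Basis Pursuit Denoising. Their output contains a spike that carries a fixed fraction of the energy of the whole signal, at distance $L/2$ from its support.

*Corollary 3:* Let $S\ge800$. If one of these two methods satisfies (1) for all local dictionaries and all data obeying (8), then $d\le3$. Moreover, $\rho\ge cS^{2/(3-d)}$ if $d\le2$, and $\rho\ge c\exp(cS^{2/3})$ if $d=3$.

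*Proof:* Whenever (22) holds, Theorem 3 and (1) at $x=0$ give $72^{-2}\le4e^{-L/(2\rho)}$, so that $\rho\ge L/20$. Condition (22) holds for $J=1$.

- For $d\le2$, we have $G\le4L^{1-d/3}$, so the largest admissible $L$ is at least $cS^{2/(3-d)}$.
- For $d=3$, we have $G=J$, and we take $J=\lfloor(S/72)^{2/3}\rfloor$.
- For $d\ge4$, we have $G\le(1-2^{-1/3})^{-1}<4.9<(800/72)^{2/3}$, so $L$ is arbitrary. ∎

*Remark 3:* The example can be made translation invariant by adding channels. Take $F=\mathbb R^Q$, place the value at the point $x$ in the channel $x$, and use all translates of the resulting filters. Distinct translates of the construction lie in orthogonal subspaces, so the proof is unchanged.

### B. The role of the greedy choice

The next result shows that thresholding alone does not imply Theorem 1. It uses the classical device of rotating a vector by many projections through small angles.

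*Proposition 3:* Let $S\ge140$. Suppose that $d=3$ and $J$ is arbitrary, or that $d=2$ and $J\le S/28$. Let $\mathcal D$ consist of all unit vectors supported in a pair of neighbors, and let $v=S\tau\mathbf 1_Q$. If the rule (2) is dropped, the atoms can be chosen so that iteration (3), with hard thresholding, reaches a residue with
$$R^nv(0)\ge S\tau L^{d/2}/2.$$

*Proof:* Take $\tau=1$. Suppose that the residue has values $p\ge8$ and $q\ge0$ at two neighbors. Let $r=\sqrt{p^2+q^2}$ and let $\phi\le\pi/2$ be the angle between $(p,q)$ and $(0,1)$. Since $r\phi\ge p$, we have $k:=\lfloor r\phi/4\rfloor\ge2$. The angle $t=\phi/k$ satisfies $4/r\le t\le\min(8/r,\pi/4)$.

Project the pair $k$ times, each time on the line turned by $t$ towards $(0,1)$. Its norm stays above
$$r\cos^kt\ge r(1-\phi t/2)\ge\max(r-7,\,r/3).$$
Each removed component has size at least $(r/3)\sin t>1$, so each projection is a hard thresholding step. This *move* replaces $(p,q)$ by $(0,r')$, with $r'\ge r-7$.

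Suppose that the residue equals $A_j\ge2^{jd/2}S/2$ on $2^j\mathbb Z^d\cap Q$ and vanishes elsewhere. This holds for $j=0$ with $A_0=S$. In each dyadic cube of side $2^{j+1}$, carry the values to the corner along the segments of level $j$, in the same order in every cube. The carried values stay above $A_j-7\cdot2^j\ge8$. Each cube needs fewer than $2^{d+j}$ moves, and each move lowers the norm of the residue in the cube by at most $7$. Hence $A_{j+1}\ge2^{d/2}A_j-7\cdot2^{d+j}$. By induction,
$$2^{-(j+1)d/2}A_{j+1}\ge S-7\cdot2^{d/2}\sum_{l=0}^{j}2^{l(1-d/2)}.$$
For $j<J$, the subtracted term is less than $70$ if $d=3$, and at most $14J$ if $d=2$. In both cases it is at most $S/2$, so the construction continues up to $A_J$. ∎

## IX. CONCLUSION AND DISCUSSION

We have shown that, in dimensions one to three, MP shrinkage with atoms of bounded support is local for bounded signals, provided that the threshold is at least three times the correlations of the noise. The error, the $l^1$ regularity, the sparsity for gap functions, and the distance of the false alarms are then bounded independently of the dictionary and of the size of the signal. In dimension four and above, locality fails in the worst case for every method whose output lies in the span of the dictionary and whose residual correlations are below the threshold.

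Two questions are left open. First, for MP shrinkage we have determined the critical dimension and the powers of $S$ for $d\le2$, but not the exact range. The logarithms in (18), and the gap between $\exp(cS^{2/3})$ and $\exp(CS^2)$ for $d=3$, all come from Proposition 2. We do not know whether they are necessary. Second, the dictionaries of Theorem 3 either vary in space or use many channels. A fixed translation invariant filter bank may have a smaller range, and may remain local in higher dimension.

## APPENDIX

### Proof of Lemma 2

Notice that $P\ge1$.

*Proof of (16).* Consider a shortest path from $o$ to $x$. Its edges have length at most $1$, so it can be cut into at most $\Delta(o,x)+1$ pieces of length at most $2$. Let $x_0,\dots,x_k$ be one piece. Its points are distinct, $\sum_{j=1}^k1/a(x_j)\le2$, and $w_{x_0}(x_j)\ge e^{-2\varepsilon}\ge1/2$. By Hölder's inequality,
$$k^3\le\Big(\sum_{j=1}^ka(x_j)^2\Big)\Big(\sum_{j=1}^k\frac1{a(x_j)}\Big)^2\le8P.$$
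Therefore $|x-o|\le2P^{1/3}(\Delta(o,x)+1)$. This is the first bound in (16). The second follows by summing over $x$.

*Proof of (17).* Let $d=3$. Fix $o$ and a real number $K>0$, and write $w=w_o$. We let each point $x$ distribute the amount $w(x)a(x)^2$ among the other points, mostly at distances of order $a(x)/K$. We then show that each point $y$ far from $o$ receives at least $cK^3w(y)$.

For $R>0$ and $t\ge1$, put
$$\kappa(R,t)=\min\Big(\frac1{Rt^2},\frac R{t^4}\Big).$$
This function is nonincreasing in $t$. At most $26t^2$ points lie at distance $t$ from a given point, so
$$\sum_{y\ne x}\kappa(R,|x-y|)\le26\sum_{t\ge1}\min\Big(\frac1R,\frac R{t^2}\Big)\le78.$$
Consequently, the function
$$\Phi(y)=\sum_{x\ne y}w(x)a(x)^2\,\kappa\big(a(x)/K,\,|x-y|\big)$$
satisfies
$$\sum_y\Phi(y)\le78P.\tag{24}$$

Let $|y-o|\ge e^K$, and let $y=x_0,\dots,x_m=o$ be a shortest path. Then $m\ge e^K$. With $D_j=\Delta(y,x_j)$, we have, for $1\le j\le m$,
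$$w(x_j)=w(y)e^{\varepsilon D_j},\qquad\frac1{a(x_j)}\le D_j-D_{j-1}.$$
Define
$$q_j=\frac{a(x_j)}{Kj},\qquad p_j=e^{\varepsilon D_j/3}q_j.$$
Comparing the sum with an integral, we get
$$\sum_{j=1}^m\frac1{jp_j}\le K\sum_{j=1}^m(D_j-D_{j-1})e^{-\varepsilon D_j/3}\le\frac{3K}\varepsilon.$$
Hence the sum of $1/j$ over the indices with $p_j<\varepsilon/6$ is at most $K/2$. Since $\sum_{j\le m}1/j\ge K$, we obtain
$$\sum_{j:\,p_j\ge\varepsilon/6}\frac1j\ge\frac K2.\tag{25}$$

The points $x_j$ are distinct and $1\le|x_j-y|\le j$. The contribution of $x_j$ to $\Phi(y)$ is therefore at least
$$w(x_j)a(x_j)^2\kappa\big(a(x_j)/K,\,j\big)=w(y)\frac{K^2}j\,e^{\varepsilon D_j}\min(q_j,q_j^3)\ge w(y)\frac{K^2}j\min(p_j,p_j^3).$$
By (25), $\Phi(y)\ge\frac12(\varepsilon/6)^3K^3w(y)$. With (24), this gives
$$K^3\sum_{y:\,|y-o|\ge e^K}w(y)\le CP.\tag{26}$$

Let $Z_o=\sum_yw(y)$. If $Z_o\le54^2$, then $Z_o\log^3Z_o\le CP$ trivially. Otherwise, choose
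$$K=\tfrac13\log(Z_o/54)\ge\tfrac16\log Z_o.$$
At most $27e^{3K}=Z_o/2$ points satisfy $|y-o|<e^K$, and $w\le1$. So the sum in (26) is at least $Z_o/2$, and again $Z_o\log^3Z_o\le CP$. Taking the supremum over $o$ proves (17). ∎

## REFERENCES

[1] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, pp. 3397–3415, 1993.

[2] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.

[3] T. Zeng and F. Malgouyres, "Matching Pursuit shrinkage in Hilbert space," manuscript.

[4] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[5] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679.

[6] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inf. Theory*, vol. 52, pp. 255–261, 2006.

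[7] E. Livshitz, "On greedy algorithms with bounded cumulative coherence," arXiv:0911.1500.

[8] V. Papyan, J. Sulam and M. Elad, "Working locally thinking globally: Theoretical guarantees for convolutional sparse coding," arXiv:1707.06066.

[9] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, pp. 491–499, 1984.

[10] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton Univ. Press, 1982.

[11] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, pp. 880–882, 1987.

[12] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. Amer. Math. Soc., 1989.

[13] Q. Xia, "Optimal paths related to transport problems," *Commun. Contemp. Math.*, vol. 5, pp. 251–279, 2003.

[14] M. Bernot, V. Caselles and J.-M. Morel, *Optimal Transportation Networks: Models and Theory*. Springer, 2009.

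[15] S. S. Chen, D. L. Donoho and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, pp. 33–61, 1998.
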